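# Is Endogeneity Bias Necessary? Unbiased Estimation of Regularized Solutions in Non-Identified Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized instrumental variable estimators are biased for two reasons: they regularize, and they use an estimated operator whose error is correlated with the structural error. We show that the second bias can be removed exactly, in finite samples, with or without identification. We assume i.i.d. unbiased observations of the operator and of the right-hand side, finite second moments, and a known bound $\Lambda$ on the second moment of the operator. For the Landweber–Fridman scheme and a smoothed spectral cut-off, a U-statistic of order up to $n$ has the population regularized solution as its mean. Its variance is $O(1/(n\alpha))$ for regularization parameters $\alpha$ down to order $1/n$. If the non-zero singular values are at least $\lambda$ and $\alpha\to0$, the bias of the cut-off estimator for the minimum-norm solution is at most $\exp(-n\lambda^2/(2\Lambda)+o(n))$. In the functional linear IV model, no estimator with subexponential second moments attains a constant larger than $1/2$ at every distribution. Finally, under moment conditions that cover Gaussian data, and when $n\alpha/\Lambda$ grows polynomially, a slightly randomized block $t$-statistic for a linear functional of the regularized solution is asymptotically standard normal. This holds uniformly over functionals and operators, irrelevant instruments included.

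## 1 Introduction

Linear, functional and non-parametric instrumental variable (IV) regressions all lead to an equation

$$K\varphi=r$$

in which $K$ and $r$ must be estimated. If $K$ is not injective, the equation determines only the projection $\varphi_1$ of $\varphi$ on $\mathcal N(K)^\perp$. Babii and Florens (2017) call $\varphi_1$ the best approximation and show that spectral regularization estimates it consistently.

They also find that the error in the operator leaves two marks. With an irrelevant instrument, the limit law of the Tikhonov estimator has a mean term that depends on the endogeneity of the regressor. Moreover, the limit is that of a degenerate U-statistic, while it is Gaussian in identified directions. A researcher who does not know $K$ knows neither where the estimator is centered nor which limit applies.

The first difficulty is classical. Hirano and Porter (2015) show that no unbiased IV estimator exists when instruments can be arbitrarily weak. This leaves open how small the bias can be, and whether it must depend on endogeneity at all. We obtain three results, for i.i.d. data with finite second moments and a known second-moment bound $\Lambda$ for the operator.

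1. *Estimating the operator need not cause any bias* (Theorem 1). We construct estimators whose mean is exactly the regularized solution computed from the true $K$ and $r$. Each singular component of $\varphi_1$ is multiplied by a number in $[0,1]$ that does not depend on the structural error. The variance bound has the usual order $1/(n\alpha)$.

2. *The optimal bias exponent is one half of the concentration parameter* $n\lambda^2/\Lambda$, where $\lambda$ is the infimum of the non-zero singular values (Theorem 2). In the functional linear IV model our cut-off estimator attains this exponent in any dimension, without knowledge of $\lambda$ or of the rank. No estimator with subexponential second moments attains a larger constant throughout the model. If $K$ is bounded below and the moment bound is strict, our estimator is also first-order equivalent to the usual one (Theorem 4).

3. *One Gaussian approximation covers all operators* (Theorem 3). This result concerns linear functionals of the regularized solution and uses a block $t$-statistic. Its uniform version needs a fourth-moment condition, polynomial growth of $n\alpha/\Lambda$, and a polynomially small randomization.

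The estimator is a polynomial regularization scheme in which every product that uses an observation twice is discarded. Unbiasedness is then immediate, and the difficulty is the variance. The degree can be as large as $n$, and the individual terms can be exponentially large. We control their cancellation by writing the estimator as an average of nearly norm-preserving random recursions.

The corrections of Nagar (1959) and Fuller (1977) and the jackknife of Angrist, Imbens, and Krueger (1999) remove leading bias terms. Ghassami, Robins, and Rotnitzky (2025) make the effect of an estimated operator second order. Sharper results are known under normality. Andrews and Armstrong (2017) obtain exact unbiasedness for one endogenous regressor, given the first-stage sign and the reduced-form covariance, at the price of infinite variance. With two instruments and homoskedastic normal errors, the bias of two-stage least squares decays with the exponent found here, again with infinite variance; see Skeels and Windmeijer (2018). To our knowledge, neither a distribution-free result of this kind nor the optimality of the exponent was known.

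Bennett et al. (2023) and Shen et al. (2026) give Gaussian inference without completeness under source conditions. Smucler, Robins, and Rotnitzky (2025) and Graham and Rotnitzky (2026) describe the obstacles to uniform inference on the unregularized parameter. Theorem 3 avoids these obstacles because its target is regularized.

Several tools are borrowed. Products over distinct observations appear in Robins et al. (2008) and Kong and Valiant (2017). Representing a diffusion by an average of waves is the idea of Carne (1985) and, in quantum computing, of Chowdhury and Somma (2017). Random products that approximate a unitary group are used by Campbell (2019); see also Huang et al. (2022). Our lower bound is a relative of the uncertainty principle of Hardy (1933). Zaremba, Gretton, and Blaschko (2013) restore normality of second-order U-statistics by blocking.

## 2 Exact means and the optimal bias

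Let $K:\mathcal E\to\mathcal F$ be a bounded operator between non-trivial separable real Hilbert spaces, and let $r=K\varphi$. Put $|K|=(K^*K)^{1/2}$. We write $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ for the trace and Hilbert–Schmidt norms. In the statements of theorems, $C$ is a universal constant.

**Assumption 1.** *We observe i.i.d. pairs $(K_i,r_i)$, $i=1,\dots,n$, with $n\ge2$. The operators $\Delta_i=K_i-K$ are Hilbert–Schmidt, the errors $\xi_i=(\Delta_i,r_i-r)$ are centered, and $\mathbb E\|\Delta_1\|_{(2)}^2+\mathbb E\|r_1\|^2<\infty$.*

**Example 1.** In the functional linear IV regression, $Y=\langle Z,\varphi\rangle+U$ and $\mathbb E[UW]=0$, with $Z\in\mathcal E$ and $W\in\mathcal F$. Take $K_if=\langle Z_i,f\rangle W_i$ and $r_i=Y_iW_i$. Finite-dimensional spaces give the ordinary IV model with arbitrary heteroskedasticity.

**Example 2.** In the non-parametric IV regression, $Y=\varphi(Z)+U$ and $\mathbb E[U|W]=0$. Let $\mathcal E$ be a reproducing kernel Hilbert space containing $\varphi$, and let $\psi(W)\in\mathbf R^q$ be a vector of instrument functions. Take $K_if=f(Z_i)\psi(W_i)$ and $r_i=Y_i\psi(W_i)$.

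Define $D_i(f,g)=(\Delta_i^*g,-\Delta_if)$ on $\mathcal E\times\mathcal F$. For $s\in\{1,2\}$, put

$$\Lambda_s=\|K\|^2+\sup_\Omega\big\|\mathbb E[D_1\Omega D_1^*]\big\|_{(s)},$$

where $\Omega$ ranges over positive trace-class operators with $\|\Omega\|_{(s)}\le1$. In particular,

$$\Lambda_1=\|K\|^2+\max\big\{\|\mathbb E\Delta_1^*\Delta_1\|,\ \|\mathbb E\Delta_1\Delta_1^*\|\big\}.$$

The choice $s=1$ controls the mean squared error. The choice $s=2$ is useful with many instruments.

**Assumption 2.** *For some $s\in\{1,2\}$, a positive number $\Lambda\ge\Lambda_s$ is known.*

For this $s$, put

$$\sigma^2=\|\operatorname{Cov}(r_1-K_1\varphi_1)\|_{(s)}+\Lambda\|\varphi_1\|^2 .$$

For $2k\le n$, let $M_k$ be the average of

$$K_{i_1}^*K_{i_2}\cdots K_{i_{2k-1}}^*r_{i_{2k}}$$

over all ordered tuples of distinct indices. Given an even $N\le n$ and a polynomial $\rho(\lambda)=1-\sum_{k=1}^{N/2}\rho_k\lambda^{2k}$, define the estimator and its target by

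$$\tilde\varphi=\sum_{k=1}^{N/2}\rho_kM_k,\qquad \varphi_\rho=\varphi-\rho(|K|)\varphi=\varphi_1-\rho(|K|)\varphi_1. \tag{1}$$

Allowing repeated indices in $M_k$ would give the usual plug-in estimator. We consider two schemes.

**(L) Landweber–Fridman.** For $N=2m$ with $1\le m\le n/2$, take

$$\rho(\lambda)=\Big(1-\frac{\lambda^2}{2\Lambda}\Big)^m,\qquad\alpha=\frac{2\Lambda}m .$$

**(C) Smoothed cut-off.** Let $N=2\lfloor n/2\rfloor$, and let $J\ge\sqrt N$ be an integer. Define $a_J$ on the even integers by $(\sin J\vartheta/\sin\vartheta)^4=\sum_ja_J(j)e^{\mathrm ij\vartheta}$. Let $S_N(x)$ be a sum of $N$ independent $\pm1$ variables with mean $x$. Take the even polynomial given for $|\lambda|\le\sqrt\Lambda$ by

$$\rho(\lambda)=\frac{\mathbb E\,a_J(S_N(\lambda/\sqrt\Lambda))}{\mathbb E\,a_J(S_N(0))},\qquad\text{and put}\quad\alpha=\frac{16\Lambda J^2}{N^2}.$$

Both schemes allow $\alpha$ of order $\Lambda/n$.

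**Theorem 1.** *Under Assumptions 1 and 2, both schemes satisfy*

$$\mathbb E\tilde\varphi=\varphi_\rho,\qquad\|\operatorname{Cov}\tilde\varphi\|_{(s)}\le\frac{C\sigma^2}{n\alpha}.$$

*On $[0,\sqrt\Lambda]$, which contains the spectrum of $|K|$, we have $0\le\rho\le1$ and*

$$\rho(\lambda)\le e^{-\lambda^2/\alpha}\ \text{ for (L)},\qquad\rho(\lambda)\le7\exp\Big(-\frac{N(\lambda-\sqrt\alpha)_+^2}{2\Lambda}\Big)\ \text{ for (C)}.$$

For $s=1$ it follows that

$$\mathbb E\|\tilde\varphi-\varphi_1\|^2\le\|\rho(|K|)\varphi_1\|^2+\frac{C\sigma^2}{n\alpha}. \tag{2}$$

The estimator is therefore consistent whenever $\alpha\to0$ and $n\alpha\to\infty$. If $\varphi_1\in\mathcal R(|K|^\beta)$ for some $\beta>0$, the first term is $O(\alpha^\beta)$. These rates are standard. What is new is that they hold together with the exact formula for the mean. Since the bias involves only the true operator, any source condition can be inserted in (2) without a perturbation inequality for operator functions.

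### 2.1 Functional linear IV regression

In Example 1, $\Lambda_1\le\mathbb E\|Z\|^2\|W\|^2$. Let $\mathcal P$ be the set of distributions in this model with

$$\mathbb E\|Z\|^2\|W\|^2\le\Lambda,\qquad\mathbb EY^2\|W\|^2\le\Lambda,\qquad\|\varphi_1\|\le1 .$$

When $K\ne0$, put $\lambda_P=\inf\{\|Kf\|:f\perp\mathcal N(K),\ \|f\|=1\}$. This number is positive whenever there are finitely many regressors or finitely many instruments.

**Theorem 2.** *(i) Use scheme (C) with $\alpha_n\to0$. The mean squared error is bounded uniformly in $n$ and $P\in\mathcal P$. For every $P\in\mathcal P$ with $K\neq0$,*

$$\limsup_{n\to\infty}\frac1n\log\|\mathbb E_P\tilde\varphi-\varphi_1\|\le-\frac{\lambda_P^2}{2\Lambda}.$$

*(ii) Let $\hat\varphi_n$ be any estimators with $\mathbb E_P\|\hat\varphi_n\|^2\le e^{o(n)}$ for each $P\in\mathcal P$. For every $\nu>1$ there is $P\in\mathcal P$, with $K$ of rank one, such that*

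$$\limsup_{n\to\infty}\frac1n\log\|\mathbb E_P\hat\varphi_n-\varphi_1\|>-\nu\,\frac{\lambda_P^2}{2\Lambda}.$$

The lower bound uses one binary regressor and one binary instrument. The upper bound holds in infinite dimensions, with heavy tails and an unknown null space. None of these features changes the best constant. When the singular values accumulate at zero, $\lambda_P=0$, and the informative statement is the componentwise bound of Theorem 1.

### 2.2 Non-parametric IV

In Example 2, let $Z$ and $W$ take values in unit cubes and have a joint density bounded by $M$. Suppose that the reproducing kernel is bounded by one, the components of $\psi$ are orthonormal for Lebesgue measure, and $\mathbb E[Y^2|W]$ is bounded.

Define $S$ by $\langle f,Sf\rangle=\|f\|_{L_2}^2$. Then $\|S\|_{(2)}\le\operatorname{tr}S\le1$ and

$$\mathbb E\langle g,K_1f\rangle^2\le M\langle f,Sf\rangle\|g\|^2 .$$

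Hence $\|K\|^2\le M$, and the diagonal blocks of $\mathbb E[D_1\Omega D_1^*]$ are at most $M\operatorname{tr}(\Omega_{22})S$ and $M\operatorname{tr}(S\Omega_{11})I_q$. A positive block operator is at most twice its block diagonal. Assumption 2 therefore holds with $s=2$ and $\Lambda=3M\sqrt q$.

The covariance of $r_1-K_1\varphi_1$ is at most a constant times $I_q$, so $\sigma^2=O(\sqrt q)$. Theorem 1 gives

$$\mathbb E\|\tilde\varphi-\varphi_\rho\|_{L_2}^2=\operatorname{tr}(S\operatorname{Cov}\tilde\varphi)=O\Big(\frac{\sqrt q}{n\alpha}\Big).$$

There is no many-instrument bias for any $q$, and the density need not be smooth. The factor $\sqrt q$ is the familiar scale for many weak instruments (Mikusheva and Sun, 2022).

## 3 Inference

### 3.1 Inference for linear functionals

For $\|\mu\|\le1$, consider

$$\theta_\rho=\langle\varphi_\rho,\mu\rangle=\langle\varphi,\mu-\rho(|K|)\mu\rangle .$$

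This is a linear functional of the structural parameter, and it is identified for every $K$.

**Assumption 3.** *There is $\kappa\ge1$ such that $\mathbb E\langle\xi_1,u\rangle^4\le\kappa^4(\mathbb E\langle\xi_1,u\rangle^2)^2$ for every $u$ in the Hilbert space in which $\xi_1$ takes values.*

In Example 1 with jointly Gaussian $(Y,Z,W)$, Gaussian hypercontractivity gives $\kappa=3$ for every covariance structure. The assumption does not generally hold in Example 2.

Form $B\ge2$ disjoint blocks of $\ell=\lfloor n/B\rfloor$ observations. On block $j$, compute the estimator $\tilde\varphi^{(j)}$ of scheme (L) with $m$ steps. Put

$$\tilde\theta_j=\langle\tilde\varphi^{(j)},\mu\rangle+\tau\varepsilon_j,$$

where $\tau\ge0$ and the $\varepsilon_j$ are i.i.d. standard normal, independent of the data. Let $\bar\theta$ and $\hat v$ be the empirical mean and variance of the $\tilde\theta_j$, and let $v=\operatorname{Var}\tilde\theta_1$.

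**Theorem 3.** *Suppose that Assumptions 1–3 hold, $\ell\ge8\kappa^2m$, and $v>0$. Let $d\ge1$ be an integer with $v\ge11(\sigma^2/\Lambda)(2m/\ell)^d$. Then*

$$\sup_x\left|\Pr\left(\frac{\bar\theta-\theta_\rho}{\sqrt{\hat v/B}}\le x\right)-\Phi(x)\right|\le\frac{C(4\kappa^2)^d}{\sqrt B}, \tag{3}$$

*and the full-sample estimator with the same $m$ satisfies*

$$v\le2\tau^2+2(3B)^d\operatorname{Var}\langle\tilde\varphi,\mu\rangle. \tag{4}$$

*In particular, fix $\kappa$ and $p,\delta>0$. Take $\tau=n^{-p}$, $B\to\infty$, and $\ell/(2m)\ge n^\delta$. Then the left side of (3) is $O(B^{-1/2})$, uniformly over $\|\mu\|\le1$ and over all distributions satisfying Assumptions 1–3 with $11\sigma^2/\Lambda\le n^p$.*

Since $\ell/(2m)=\ell\alpha/(4\Lambda)$, the growth condition asks that $n\alpha/(\Lambda B)$ grow polynomially. There is no source condition, and $\mu$ may lie in $\mathcal N(K)$, in its complement, or in neither.

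The randomization only provides a floor for $v$, and $p$ can be arbitrarily large. By (4), letting $B$ grow slowly makes the cost of blocking an arbitrarily slowly growing factor. Unbiasedness is what permits blocking, because averaging over blocks would not reduce a bias.

**Remark 1.** The interval $\bar\theta\pm z\sqrt{\hat v/B}$ is also valid for $\langle\varphi_1,\mu\rangle$ when $\langle\rho(|K|)\varphi_1,\mu\rangle=o(\sqrt{v/B})$.

Alternatively, suppose that $\|\varphi\|\le R$ with $R$ known. Then $|\langle\varphi,\mu\rangle-\theta_\rho|\le R\|\rho(|K|)\mu\|$. The quantity $\|\mu\|^2-\|\rho(|K|)\mu\|^2$ is itself a target of Theorem 3, with $r_i$ replaced by $K_i\mu$ and $m$ by $2m$. It therefore has a uniform lower confidence bound. Bonferroni's inequality then gives an interval for $\langle\varphi,\mu\rangle$ that is asymptotically valid uniformly, without identification.

### 3.2 Strong and irrelevant instruments

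The last result describes the full-sample estimator at the two extremes.

**Theorem 4.** *Fix $\Lambda$ and a distribution satisfying Assumptions 1 and 2 with $s=1$.*

*(i) Suppose that $\inf_{\|f\|=1}\|Kf\|>0$ and $\Lambda>\Lambda_1$. For scheme (C) with $\alpha_n\to0$,*

$$\mathbb E\Big\|\tilde\varphi-\varphi-\frac1n\sum_{i=1}^n(K^*K)^{-1}K^*(r_i-K_i\varphi)\Big\|^2=O(n^{-2}).$$

*(ii) Suppose that $K=0$. For scheme (L) with $n\alpha_n\to\infty$,*

$$\mathbb E\Big\|n\alpha_n\tilde\varphi-\frac1{n-1}\sum_{i\ne j}K_i^*r_j\Big\|^2\to0 .$$

The linear term in (i) is that of GMM with the weighting given by the norm of $\mathcal F$. Thus the optimal bias exponent has no first-order cost relative to that estimator. The sum in (ii) is the degenerate U-statistic in Theorem 5 of Babii and Florens (2017). Their mean term $\mathbb E[Z\|W\|^2Y]$ is absent.

## 4 Conclusion

Under a known second-moment bound, the bias caused by estimating the operator can be removed at every sample size and at every degree of identification. What remains is shrinkage, and in the functional linear IV model it can be made to vanish with the best possible exponent. Under the further conditions of Theorem 3, exact centering also yields a single Gaussian procedure for regularized functionals across the regular and degenerate cases.

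## Appendix A: General regularization schemes

We first record the Hoeffding (1948) decomposition of (1). Let

$$Q(K',r')=\sum_k\rho_k(K'^*K')^{k-1}K'^*r' .$$

Expand $Q((K,r)+\xi)=\sum_{k=0}^NQ_k(\xi,\dots,\xi)$, where $Q_k$ is symmetric and $k$-linear. Then $Q_0=\varphi_\rho$.

The estimator $\tilde\varphi$ is symmetric in $\xi_1,\dots,\xi_n$ and affine in each of them. It equals $Q((K,r)+\xi)$ when all of them equal $\xi$. Comparing homogeneous parts gives

$$\tilde\varphi=\varphi_\rho+\sum_{k=1}^NH_k,\qquad H_k=\binom nk^{-1}\sum_{i_1<\dots<i_k}Q_k(\xi_{i_1},\dots,\xi_{i_k}). \tag{5}$$

The summands are centered and mutually uncorrelated. Hence $\mathbb E\tilde\varphi=\varphi_\rho$ and $\operatorname{Cov}H_k=\Gamma_k/\binom nk$, where $\Gamma_k=\operatorname{Cov}Q_k(\xi_1,\dots,\xi_k)$ does not depend on $n$.

Now fix $0<c\le1/\Lambda$. Let $a$ be a real, even, finitely supported function on the even integers with $\mathbb Ea(S_N(0))=1$. Define

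$$\rho(\lambda)=\mathbb E\,a(S_N(\sqrt c\,\lambda)),\qquad w(\vartheta)=\sum_ja(j)e^{\mathrm ij\vartheta}.$$

By expansion in the Bernstein basis, every even polynomial of degree at most $N$ with $\rho(0)=1$ has this form. Put

$$\omega=\frac1\pi\int_{-\pi/2}^{\pi/2}|w(\vartheta)\sin\vartheta|\,(\cos^2\vartheta+c\Lambda\sin^2\vartheta)^{(N-1)/2}\,\mathrm d\vartheta,\qquad V=2Nc\,\omega^2\sigma^2 .$$

**Proposition 1.** *Under Assumptions 1 and 2, for every $n\ge N$,*

$$\Big\|\sum_{k=1}^N\Big(\frac nN\Big)^k\operatorname{Cov}H_k\Big\|_{(s)}\le V. \tag{6}$$

*In particular, $\|\operatorname{Cov}\tilde\varphi\|_{(s)}\le NV/n$.*

*Proof.* We have $\binom Nk/\binom nk\le(N/n)^k$, and both norms are monotone on positive operators. It therefore suffices to prove $\|\operatorname{Cov}\tilde\varphi\|_{(s)}\le V$ when $n=N$.

*Step 1: a representation.* For real $\gamma$, start from $f_0=0$, $g_0=0$ and iterate

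$$f_i=f_{i-1}+\gamma K_i^*g_{i-1},\qquad g_i=g_{i-1}+\gamma(r_i-K_if_{i-1}). \tag{7}$$

Expanding the recursion,

$$f_N(\gamma)=\sum_{k=1}^{N/2}(-1)^{k-1}\gamma^{2k}\sum_{N\ge i_1>\dots>i_{2k}\ge1}K_{i_1}^*K_{i_2}\cdots K_{i_{2k-1}}^*r_{i_{2k}} .$$

Its average over all orderings of the observations is $\sum_k(-1)^{k-1}\gamma^{2k}\binom N{2k}M_k$.

Put $\gamma_\vartheta=\sqrt c\tan\vartheta$. The characteristic function of $S_N(x)$ is $(\cos\vartheta+\mathrm ix\sin\vartheta)^N$, so Fourier inversion gives

$$\rho(\lambda)=\frac1\pi\int_{-\pi/2}^{\pi/2}w(\vartheta)\cos^N\!\vartheta\;(1+\mathrm i\gamma_\vartheta\lambda)^N\,\mathrm d\vartheta .$$

Thus $\rho_k=(-1)^{k-1}\binom N{2k}\pi^{-1}\int w(\vartheta)\cos^N\!\vartheta\,\gamma_\vartheta^{2k}\,\mathrm d\vartheta$. Consequently $\tilde\varphi$ is the average over orderings of

$$h=\frac1\pi\int_{-\pi/2}^{\pi/2}w(\vartheta)\cos^N\!\vartheta\;f_N(\gamma_\vartheta)\,\mathrm d\vartheta. \tag{8}$$

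*Step 2: stability of the recursion.* Let $A(f,g)=(K^*g,-Kf)$. This operator is skew-adjoint, so

$$\|I+\gamma A\|^2=1+\gamma^2\|K\|^2 .$$

Put $z_i=(f_i-\varphi_1,g_i)$ and $e_i=(0,r_i-K_i\varphi_1)$. Then

$$z_i=(I+\gamma A+\gamma D_i)z_{i-1}+\gamma e_i .$$

The mean $\bar z_i=(I+\gamma A)^i(-\varphi_1,0)$ satisfies $\|\bar z_i\|^2\le(1+\gamma^2\Lambda)^i\|\varphi_1\|^2$. The centered part $y_i=z_i-\bar z_i$ satisfies

$$y_i=(I+\gamma A)y_{i-1}+\gamma D_iy_{i-1}+\gamma(D_i\bar z_{i-1}+e_i).$$

The three terms are uncorrelated, because $y_{i-1}$ and $(D_i,e_i)$ are independent and centered. By Assumption 2,

$$\|\operatorname{Cov}(D_i\bar z_{i-1}+e_i)\|_{(s)}\le2\Lambda\|\bar z_{i-1}\|^2+2\|\operatorname{Cov}e_i\|_{(s)}\le2\sigma^2(1+\gamma^2\Lambda)^{i-1}.$$

With $\Sigma_i=\operatorname{Cov}y_i$, the definition of $\Lambda_s$ now gives

$$\|\Sigma_i\|_{(s)}\le(1+\gamma^2\Lambda)\|\Sigma_{i-1}\|_{(s)}+2\gamma^2\sigma^2(1+\gamma^2\Lambda)^{i-1}.$$

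Since $\Sigma_0=0$, induction yields

$$\|\operatorname{Cov}f_N(\gamma)\|_{(s)}\le\|\Sigma_N\|_{(s)}\le2N\gamma^2\sigma^2(1+\gamma^2\Lambda)^{N-1}. \tag{9}$$

*Step 3: integration.* The map $X\mapsto\|\operatorname{Cov}X\|_{(s)}^{1/2}$ is a seminorm. Indeed, it is the Schatten norm of order $2s$ of the operator $u\mapsto\langle X-\mathbb EX,u\rangle$ into $L_2(P)$. Also,

$$\cos^N\!\vartheta\;|\gamma_\vartheta|(1+\gamma_\vartheta^2\Lambda)^{(N-1)/2}=\sqrt c\,|\sin\vartheta|(\cos^2\vartheta+c\Lambda\sin^2\vartheta)^{(N-1)/2}.$$

The triangle inequality in (8), together with (9), gives $\|\operatorname{Cov}h\|_{(s)}\le V$. Averaging over orderings cannot increase the seminorm. □

**Remark 2.** The representation also provides an algorithm. The integrand in (8) is a trigonometric polynomial, so the integral equals a finite average over equally spaced angles. Each angle requires one pass of (7). Averaging $h$ over $L$ independently drawn ordered subsamples of size $N$ preserves the mean exactly and adds at most $V/L$ to the covariance bound.

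**Remark 3.** Tikhonov regularization is covered up to an exponentially small term. Its $t$-fold iterate has residual

$$\Big(\frac\alpha{\alpha+\lambda^2}\Big)^t=\mathbb E\Big(1-\frac{\lambda^2}{2\Lambda}\Big)^G,$$

where $G$ is a sum of $t$ independent geometric variables on $\{0,1,\dots\}$, each with mean $2\Lambda/\alpha$. Average the estimators (L) with $\min(G,\lfloor n/2\rfloor)$ steps over the law of $G$, using zero when $G=0$. The mean differs from the iterated Tikhonov solution by at most

$$\Pr(G>n/2)\|\varphi_1\|\le t\Big(1+\frac\alpha{2\Lambda}\Big)^{-n/(2t)}\|\varphi_1\|.$$

By (10) below and the seminorm property, the covariance has norm at most $44t\sigma^2/(n\alpha)$.

## Appendix B: Proofs

**Proof of Theorem 1.** Unbiasedness follows from (5).

*Scheme (L).* Take $c=1/(2\Lambda)$ and $a(j)=\mathbb 1\{j=0\}/\Pr(S_{2m}(0)=0)$. Then $\mathbb Ea(S_{2m}(x))=(1-x^2)^m$, which is the required polynomial. The bounds on $\rho$ are immediate.

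The function $w$ is the constant $1/\Pr(S_{2m}(0)=0)$, and

$$\Pr(S_{2m}(0)=0)=\frac1\pi\int_{\mathbf R}(1+y^2)^{-m-1}\mathrm dy\ge\frac1\pi\int_{\mathbf R}e^{-(m+1)y^2}\mathrm dy=\frac1{\sqrt{\pi(m+1)}}.$$

Substituting $y=\cos\vartheta$ and using $y^2\le y$,

$$\omega\le2\sqrt{\frac{m+1}\pi}\int_0^1\Big(\frac{1+y}2\Big)^{m-1/2}\mathrm dy\le\frac{4\sqrt{m+1}}{\sqrt\pi\,(m+1/2)}\le\frac4{\sqrt{\pi m}}.$$

Therefore

$$V\le\frac{32\sigma^2}{\pi\Lambda}\le\frac{11\sigma^2}\Lambda\qquad\text{for every }m. \tag{10}$$

Proposition 1 gives $\|\operatorname{Cov}\tilde\varphi\|_{(s)}\le44\sigma^2/(n\alpha)$.

*Scheme (C).* Take $c=1/\Lambda$ and $a=a_J/\mathbb Ea_J(S_N(0))$. The sequence $a_J$ is the fourfold convolution of the indicator of $\{-J+1,-J+3,\dots,J-1\}$. It is non-negative, at most $J^3$, and supported in $|j|\le4J$. It is also even and log-concave on the even integers, hence non-increasing in $|j|$.

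For $|\vartheta|\le1/J$ we have $(\sin J\vartheta/\sin\vartheta)^4\ge J^4\sin^41\ge J^4/2$ and $\cos^N\vartheta\ge1-N\vartheta^2/2\ge1/2$. Hence

$$\mathbb Ea_J(S_N(0))=\frac1\pi\int_{-\pi/2}^{\pi/2}\Big(\frac{\sin J\vartheta}{\sin\vartheta}\Big)^4\cos^N\!\vartheta\,\mathrm d\vartheta\ge\frac{J^3}{2\pi}\ge\frac{J^3}7 .$$

It follows that

$$\omega\le\frac{14}{\pi J^3}\int_0^\infty\min\Big\{J^4\vartheta,\Big(\frac\pi{2\vartheta}\Big)^3\Big\}\,\mathrm d\vartheta\le\frac CJ .$$

So $NV/n\le CN^2\sigma^2/(n\Lambda J^2)$, which is the asserted covariance bound.

Next, $0\le\rho(\lambda)\le7\Pr(S_N(x)\le4J)$ with $x=\lambda/\sqrt\Lambda$. Hoeffding's inequality bounds this probability by

$$\exp\Big(-\frac{(Nx-4J)_+^2}{2N}\Big)=\exp\Big(-\frac{N(\lambda-\sqrt\alpha)_+^2}{2\Lambda}\Big).$$

Finally, for $0\le x<1$, the likelihood ratio of $|S_N(x)|$ to $|S_N(0)|$ at $j$ is $(1-x^2)^{N/2}\cosh(j\operatorname{artanh}x)$. This is non-decreasing in $j$, while $a_J$ is non-increasing. Hence $\rho\le1$, and the case $x=1$ follows by continuity. □

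**Proof of Theorem 2.** (i) On $\mathcal P$ we have $\sigma^2\le5\Lambda$, and scheme (C) has $n\alpha\ge16\Lambda$. Thus (2) is uniformly bounded. The spectral measure of $\varphi_1$ for $|K|$ is supported in $[\lambda_P,\sqrt\Lambda]$. By Theorem 1 the bias is at most $7\exp(-N(\lambda_P-\sqrt{\alpha_n})_+^2/(2\Lambda))$, which proves the claim.

(ii) Choose $\eta\in(0,1)$ with $\delta=\nu-1-\eta^2>0$. Fix unit vectors $e\in\mathcal E$ and $e'\in\mathcal F$. For $|x|<1$ and $t\in\{0,\eta\}$, let $\epsilon,\epsilon',\epsilon''$ be independent signs with means $0,x,tx$. Let $P_{x,t}$ be the law of

$$W=\epsilon e',\qquad Z=\sqrt\Lambda\,\epsilon\epsilon'e,\qquad Y=\sqrt\Lambda\,\epsilon\epsilon''.$$

These laws belong to $\mathcal P$. For $x\ne0$ the operator has rank one, $\lambda_P^2=\Lambda x^2$, and $\varphi_1=te$. The law $P_0=P_{0,t}$ does not depend on $t$.

For $x\neq0$, the bias in direction $e$ is the value at $z=x$ of the polynomial

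$$b_{n,t}(z)=\mathbb E_{P_0}\Big[(\langle\hat\varphi_n,e\rangle-t)\prod_{i=1}^n(1+z\epsilon_i')(1+tz\epsilon_i'')\Big].$$

Since $b_{n,0}(0)-b_{n,\eta}(0)=\eta$, there are a value of $t$ and a subsequence along which $|b_{n,t}(0)|\ge\eta/2$. Work along this subsequence and write $b_n=b_{n,t}$. The Cauchy–Schwarz inequality gives, uniformly in complex $z$,

$$|b_n(z)|\le e^{o(n)}\big[(1+|z|^2)(1+\eta^2|z|^2)\big]^{n/2}. \tag{11}$$

Suppose that the conclusion fails. Then

$$\limsup_n n^{-1}\log|b_n(x)|\le-\nu x^2/2\qquad\text{for real }0<|x|<1. \tag{12}$$

Define a polynomial $\Theta_n$ by

$$\Theta_n(z^2)=b_n(z)\,b_n(-z)\,b_n(\mathrm iz)\,b_n(-\mathrm iz),$$

and put $u_n=n^{-1}\log|\Theta_n|$. Then $\liminf u_n(0)\ge0$. By (11), $u_n(y)\le o(1)+4\log(1+|y|)$ uniformly in $y$. For real $y$, two of the four factors have real arguments. Applying (12) to these and (11) to the other two gives

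$$\limsup_nu_n(y)\le-\delta|y|\qquad\text{for real }0<|y|<1 .$$

Let $0<\varrho<1/2$. The value $u_n(0)$ is at most the average of $u_n$ over the circle of radius $\varrho$. At a non-real point, $u_n$ is at most the Poisson integral of its values on the real line, as one checks for each linear factor of $\Theta_n$. Hence

$$u_n(0)\le\int_{\mathbf R}u_n(y)k_\varrho(y)\,\mathrm dy,\qquad k_\varrho(y)=\frac1{2\pi^2}\int_0^{2\pi}\frac{\varrho|\sin\vartheta|}{|y-\varrho e^{\mathrm i\vartheta}|^2}\,\mathrm d\vartheta .$$

The function $k_\varrho$ is a probability density. For $|y|\ge2\varrho$ it lies between $c_1\varrho/y^2$ and $c_2\varrho/y^2$, with universal $c_1,c_2>0$. The reverse Fatou lemma, with majorant $1+4\log(1+|y|)$, yields

$$0\le-2c_1\delta\varrho\log\frac1{2\varrho}+8c_2\varrho\int_1^\infty\frac{\log(1+y)}{y^2}\,\mathrm dy .$$

The right side is negative for small $\varrho$, a contradiction. □

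**Proof of Theorem 3.** We start with a standard hypercontractive inequality; compare Mossel, O'Donnell, and Oleszkiewicz (2010). Let $F$ be a continuous real function of $\xi_1,\dots,\xi_\ell$, affine in each, with Hoeffding components $F_0,F_1,\dots$. Then

$$\|F\|_{L_4}^2\le\sum_{k\ge0}(4\kappa^2)^k\,\mathbb EF_k^2. \tag{13}$$

To verify this, let $X=\langle\xi_1,u\rangle$ and $b\in\mathbf R$. Using $4bX^3\le2b^2X^2+2X^4$ and Assumption 3,

$$\mathbb E(b+X)^4\le b^4+8b^2\,\mathbb EX^2+3\,\mathbb EX^4\le(b^2+4\kappa^2\,\mathbb EX^2)^2 .$$

Write $F=F'+\langle F'',\xi_\ell\rangle$, where $F'$ and $F''$ depend on the first $\ell-1$ observations. Conditioning on them and using Minkowski's inequality,

$$\|F\|_{L_4}^2\le\|F'\|_{L_4}^2+4\kappa^2\int\|\langle F'',\xi\rangle\|_{L_4}^2\,\mathrm dP_{\xi_1}(\xi).$$

Induction on $\ell$ proves (13).

Now take $F=\langle\tilde\varphi^{(1)},\mu\rangle-\theta_\rho$. Put $v_k=\mathbb EF_k^2$ and $x=2m/\ell$, so that $4\kappa^2x\le1$ and $v=\tau^2+\sum_kv_k$. By (6), (10) and the choice of $d$,

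$$\sum_kx^{-k}v_k\le11\sigma^2/\Lambda\le x^{-d}v. \tag{14}$$

Splitting (13) at $k=d$ gives

$$\|F\|_{L_4}^2\le(4\kappa^2)^d\sum_{k\le d}v_k+(4\kappa^2x)^d\sum_{k>d}x^{-k}v_k\le2(4\kappa^2)^dv .$$

Hence $X=\tilde\theta_1-\theta_\rho=F+\tau\varepsilon_1$ is centered and satisfies

$$\mathbb E|X|^3\le v^{1/2}\|X\|_{L_4}^2\le C(4\kappa^2)^dv^{3/2}.$$

Bentkus and Götze (1996) prove that the Student statistic of $B$ i.i.d. centered variables with variance $v>0$ is within $CB^{-1/2}\mathbb E|X|^3/v^{3/2}$ of the standard normal law in Kolmogorov distance. This gives (3).

For $k\le2m\le\ell/4$ we have $\binom nk/\binom\ell k\le(n/(\ell-k))^k\le(3B)^k$. By (5), therefore,

$$\sum_{k\le d}v_k\le(3B)^d\operatorname{Var}\langle\tilde\varphi,\mu\rangle .$$

By (14), $\sum_{k>d}v_k\le xv\le v/4$. These two bounds give (4).

For the last statement take $d=\lceil3p/\delta\rceil$. Then $11(\sigma^2/\Lambda)x^d\le n^{-2p}=\tau^2\le v$, and $\ell\ge8\kappa^2m$ for all large $n$. □

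**Proof of Theorem 4.** (i) Constants in this proof may depend on the distribution. Complexify the spaces, and let $\top$ denote the complex-linear extension of the adjoint. For $\xi=(\Delta,\zeta)$, put $T=(K+\Delta)^\top(K+\Delta)$.

Since $K$ is bounded below, there are $R_0>0$ and $\delta\in(0,1)$ such that $\|I-T/\Lambda\|\le1-\delta$ on the complex ball $\|\xi\|\le R_0$. On this ball,

$$Q((K,r)+\xi)=\big(I-\rho(\sqrt T)\big)Q^\infty(\xi),\qquad Q^\infty(\xi)=\varphi+T^{-1}(K+\Delta)^\top(\zeta-\Delta\varphi).$$

Here $\rho(\sqrt T)$ is a polynomial in $T$, and $Q^\infty$ is bounded and holomorphic.

With $x=\lambda/\sqrt\Lambda$, the polynomial $\rho$ is a convex combination, with weights $a(j)\Pr(S_N(0)=j)$, of

$$(1-x^2)^{(N-|j|)/2}\cdot\frac{(1+x)^{|j|}+(1-x)^{|j|}}2,\qquad|j|\le\min(4J,N).$$

The second factor is a polynomial in $x^2$ with non-negative coefficients, and $\|T/\Lambda\|\le2$. Thus

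$$\|\rho(\sqrt T)\|\le(1-\delta)^{N/2-2J}\,3^{4J}.$$

This is exponentially small in $n$, because $J/N\to0$.

By Cauchy's estimates, $Q_0$ and $Q_1$ differ by exponentially small amounts from the constant and linear terms of $Q^\infty$. At $\xi_i$ these terms are $\varphi$ and $(K^*K)^{-1}K^*(r_i-K_i\varphi)$. It remains to bound $\sum_{k\ge2}\mathbb E\|H_k\|^2$.

Cauchy's estimate on the polydisc with radii $R_0/(k\|\xi_j\|)$ gives

$$\|Q_k(\xi_1,\dots,\xi_k)\|\le C\,\frac{k^k}{k!\,R_0^k}\prod_{j=1}^k\|\xi_j\| .$$

Since $k^k/k!\le e^k$ and $\binom nk\ge(n/k)^k$, we get $\mathbb E\|H_k\|^2\le(Ck/n)^k$. The sum over $2\le k\le\sqrt n$ is $O(n^{-2})$.

For the remaining terms, choose $t>1$ with $t^2\Lambda_1\le\Lambda$. The observations $(K,r)+t\xi_i$ satisfy Assumptions 1 and 2, and their Hoeffding components are $t^kH_k$. Theorem 1 gives

$$\sum_kt^{2k}\,\mathbb E\|H_k\|^2\le\frac{Ct^2\sigma^2}{n\alpha_n}=O(1).$$

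The sum of $\mathbb E\|H_k\|^2$ over $k>\sqrt n$ is therefore $O(t^{-2\sqrt n})$.

(ii) Here $r=0$, so $\varphi_\rho=0$, $H_1=0$, and $H_2=\rho_1M_1=M_1/\alpha_n$. By (6) and (10),

$$\mathbb E\|\tilde\varphi-H_2\|^2\le11(\sigma^2/\Lambda)(2m/n)^3 .$$

Multiplying by $(n\alpha_n)^2=(2\Lambda n/m)^2$ leaves a quantity of order $m/n$, which tends to zero. Finally, $nM_1=(n-1)^{-1}\sum_{i\ne j}K_i^*r_j$. □
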